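# Convergence Rates of Quasi-Newton and Conjugate Gradient Methods on Singular Problems: The Nonlinear Function-Space Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Davidon–Fletcher–Powell (DFP) and BFGS methods, with exact line searches, are analyzed on nonquadratic problems in Hilbert space whose second variation $Q$ at the minimum is compact. The curvature of the cost is assumed comparable to $Q$ everywhere, and Hölder continuous relative to $Q$ near the minimum. For a class of eigenvalue bounds that includes power and exponential decay, the unmodified methods are shown to satisfy the eigenvalue-dependent error bound of linear conjugate gradients, up to a constant factor in the iteration count. This gives the local rate $O(k^{-2q-2})$ for totally singular control problems of intrinsic order $q$ with nonlinear dynamics, one unbounded control, and a Goh-type coercivity condition.

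The conjugate gradient method itself need not retain its rate for quadratics. A convex singular control problem is exhibited, exactly quadratic near its solution, on which the DFP cost error from a constant initial control is $O(k^{-6+\varepsilon})$. The errors of the unrestarted Fletcher–Reeves and Polak–Ribière methods are at least $ck^{-3-\varepsilon}$, and that of the gradient method is at least $ck^{-3/2}$.

## 1. Introduction

The gradient method is slow on singular optimal control problems [1], whereas function-space quasi-Newton methods have solved some of them accurately [2]. Cheng and Powers [3] asked whether this improvement belongs to particular examples or to a general class of problems. They proved that the DFP and conjugate gradient (CG) methods minimize a quadratic of rank $m$ in at most $m$ steps, and concluded that slow convergence should be blamed on the gradient method rather than on singularity. They used a quadratic model on the ground that it governs terminal convergence. On that model DFP and CG coincide [4].

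The quadratic problem in function space is now well understood [5–8]. If the Hessian has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a minimum exists, then $2m$ CG steps reduce the cost error to $O(\lambda_m/m^2)$. For $\lambda_m=O(m^{-2q})$, Velikanov and Yarotsky [8] show that the resulting exponent is sharp. They also ask whether accelerated rates survive nonquadratic perturbations.

Less is known for nonquadratic costs. The superlinear theory in Hilbert space [9, 10] assumes a boundedly invertible Hessian, and the explicit rates of Ref. 11 assume strong convexity. For smooth convex functions with bounded level sets in finite dimensions, Ref. 12 obtains $O(1/k)$ for BFGS. Newton–CG methods for ill-posed equations [13] use CG only on linearized subproblems.

This paper determines whether the quadratic model predicts the behavior of the two methods on a class of nonlinear singular problems. For DFP and BFGS the predicted bound holds. For CG it can fail by a power of $k$, even if only the first step meets the nonlinearity.

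The positive result rests on representing a nonlinear run as a linear CG run in a larger space. Greenbaum [14] used such a representation to analyze rounding errors. The negative result is related to the finite-dimensional observation that a wrong initial direction can destroy finite termination of CG [15, 16].

Section 2 states the problem and the algorithms. Section 3 gives the main theorem and its application to singular control. Section 4 compares the methods on an example.

## 2. Problem Formulation and Algorithms

Let $J$ be a continuously differentiable function on a real Hilbert space $U$, with gradient $g$ and a minimum $u^*$, where $J(u^*)=0$. Suppose that $J$ is $C^2$ near $u^*$ and that $Q=J''(u^*)$ is compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Write $\|v\|$ for the norm of $U$, and put
$$|v|=\langle v,Qv\rangle^{1/2}.$$
We make two assumptions.

**(A)** For some $\kappa\ge1$ and all $u,v$,
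$$\kappa^{-1}|v|^2\le 2\,[J(u+v)-J(u)-\langle g(u),v\rangle]\le\kappa|v|^2 .$$

**(H)** For some $\theta>0$, all $u$ in a ball about $u^*$, and all $v,z$,
$$|\langle (J''(u)-Q)v,z\rangle|\le C\,|u-u^*|^\theta\,|v|\,|z| .$$

Throughout, $C$ and $c$ denote positive constants independent of the iteration number, and $\asymp$ denotes two-sided bounds with such constants.

Applying (A) to the three pairs formed from $u,u',u'+v$ bounds $|\langle g(u')-g(u),v\rangle|$ by $C(|u'-u|^2+|v|^2)$. Rescaling $v$ gives
$$|\langle g(u')-g(u),v\rangle|\le C|u'-u|\,|v|. \tag{2.1}$$
Thus $J$ is constant along the null space $N(Q)$, and its minima form the set $u^*+N(Q)$. Given the initial estimate $u_0$, we choose $u^*$ with $u_0-u^*\perp N(Q)$.

Every method considered sets $u_{k+1}=u_k+\alpha_kd_k$, where $\alpha_k$ minimizes $J$ along $d_k$. Put
$$f_k=J(u_k),\quad g_k=g(u_k),\quad e_k=u_k-u^*,\quad s_k=u_{k+1}-u_k,\quad y_k=g_{k+1}-g_k .$$

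The gradient method has $d_k=-g_k$. The CG method has $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, where
$$\beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\ \ \text{(Fletcher–Reeves)},\qquad \beta_k=\frac{\langle g_k,y_{k-1}\rangle}{\|g_{k-1}\|^2}\ \ \text{(Polak–Ribière)}.$$

The BFGS method has $B_0=I$, $d_k=-B_k^{-1}g_k$, and
$$B_{k+1}=B_k-\frac{g_k\otimes g_k}{\gamma_k}+\frac{y_k\otimes y_k}{\sigma_k},\qquad \gamma_k=\langle g_k,B_k^{-1}g_k\rangle,\quad \sigma_k=\langle y_k,s_k\rangle, \tag{2.2}$$
where $(a\otimes a)v=\langle a,v\rangle a$. By Dixon's theorem [17], whose proof is algebraic and applies in $U$, the DFP method with the same initial operator and exact searches generates the same points. It therefore suffices to study (2.2).

If $g_k\ne0$, then $|d_k|>0$ by (2.1). The step is therefore well defined and $B_{k+1}$ is positive definite. If $g_k=0$, then $u_k=u^*$, because all steps are orthogonal to $N(Q)$. We disregard this terminating case in proving upper bounds. Exact search and (A) give
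$$\langle g_{k+1},s_k\rangle=0,\qquad \sigma_k=\alpha_k\gamma_k\asymp|s_k|^2\asymp f_k-f_{k+1},\qquad f_k\asymp|e_k|^2. \tag{2.3}$$
In particular $\langle y_k,v\rangle^2\le C\sigma_k|v|^2$, and $B_k-g_k\otimes g_k/\gamma_k$ annihilates $s_k$.

## 3. The Main Convergence Theorem

Three properties of the quasi-Newton iteration are needed first. Progress is measured by
$$V_k=f_k^{-1/2}\sum_{j=0}^k f_j^{3/2}/\gamma_j .$$

**Property 3.1.** Under (A), with constants depending only on $\kappa$ and $\|Q\|$,
$$\sum_{j\ge0} f_j^2/\gamma_j\le C\|e_0\|^2,\qquad f_kV_k\le C\|e_0\|^2,\qquad V_k\ge ck^2,\qquad \|e_k\|\le C\|e_0\|.$$
Moreover $\|e_k\|\to0$.

*Proof.* We begin with a determinant estimate of the kind used by Powell [18]. The operator $B_k-I$ has finite rank, and $\det B_{k+1}=\alpha_k^{-1}\det B_k$. Since $B_k\le I+\sum_{j<k}y_j\otimes y_j/\sigma_j$, we have $\det B_k\le C^k$. The inequality of the means gives $\sum_{j<k}\sqrt{\alpha_j}\ge ck$.

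By (2.3), $\sum_{j<k}\sigma_jf_j^{-p}\le Cf_k^{1-p}$ for $p=3/2$ and $p=2$. Since $\alpha_j=\sigma_j/\gamma_j$, Cauchy–Schwarz yields
$$V_k\ge ck^2,\qquad f_k\le Ck^{-2}\sum_{j<k}f_j^2/\gamma_j. \tag{3.1}$$

Let $E_k(v)=\langle u_k-v,B_k(u_k-v)\rangle$. By the last sentence of Section 2,
$$E_{j+1}(v)=E_j(v)-\frac{\langle g_j,u_j-v\rangle^2}{\gamma_j}+\frac{\langle y_j,u_{j+1}-v\rangle^2}{\sigma_j}. \tag{3.2}$$
Take $v=u^*$ and use $\langle g_j,e_j\rangle\ge f_j$. Then
$$\sum_{j\le k}f_j^2/\gamma_j\le R_k:=\|e_0\|^2+C\sum_{j\le k}f_j .$$
By (3.1), $R_k\le(1+C/k^2)R_{k-1}$. Hence $R_k\le C\|e_0\|^2$. This proves the first two assertions, since
$$f_kV_k=\sum_{j\le k}(f_k/f_j)^{1/2}\,f_j^2/\gamma_j. \tag{3.3}$$

Now sum (3.2) for $v=u^*$ and for $v=u_k$, and subtract. We have
$$\langle g_j,e_j\rangle^2-\langle g_j,e_j-e_k\rangle^2=\langle g_j,e_k\rangle\langle g_j,2e_j-e_k\rangle .$$
For $j<k$ the last factor lies in $[0,Cf_j]$, by convexity and (2.1). With $t^-=\max(-t,0)$, it follows that
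$$E_k(u^*)+\|e_k\|^2\le2\langle e_0,e_k\rangle+C\sum_{j<k}\frac{f_j}{\gamma_j}\langle g_j,e_k\rangle^-+C\sum_{j<k}\sqrt{f_jf_k}. \tag{3.4}$$
The first sum is at most $Cf_kV_k$. Both sums are at most $C\|e_0\|^2$ and tend to zero by dominated convergence. Thus $\|e_k\|\le C\|e_0\|$.

Finally, $Q^{1/2}e_k\to0$, and $e_0$ lies in the closure of the range of $Q^{1/2}$. Hence $\langle e_0,e_k\rangle\to0$, and (3.4) gives $\|e_k\|\to0$. ∎

We next attach a quadratic problem to the first $k$ steps. For $(r,z)=(r_0,\dots,r_{k-1},z)\in\mathbb R^k\times U$, put $r_k=\langle g_k,z\rangle$ and
$$\mathcal B_k=\sum_{j<k}\frac{r_j^2}{\gamma_j}+\langle z,B_kz\rangle,\qquad \mathcal A_k=\sum_{j<k}\frac{(r_{j+1}-r_j)^2}{\sigma_j}+|z|^2 .$$
Give $\mathbb R^k\times U$ the squared norm $\mathcal B_k$. Let $A_k$ be the compact nonnegative operator with quadratic form $\mathcal A_k$. Thus $A_0=Q$.

**Property 3.2.** Assume (A) and (H), and let $0\le i\le k$. List the positive eigenvalues of $A_k$ and of $A_i\oplus I_{k-i}$ in decreasing order, as $(\mu_l)$ and $(\mu_l')$. The lists have equal length, and
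$$\sum_l|\log(\mu_l/\mu_l')|\le\sum_{j=i}^{k-1}\omega_j,\qquad \omega_j=Cf_j^{\theta/2}.$$

*Proof.* Consider step $j$, and put $w(z)=\langle y_j,z\rangle/\sqrt{\sigma_j}$. Map $\mathbb R^j\times U\times\mathbb R$ to $\mathbb R^{j+1}\times U$ by
$$(r,z,t)\mapsto(r,\langle g_j,z\rangle,z^+),\qquad z^+=z+(t-w(z))\,s_j/\sqrt{\sigma_j}.$$
Then $w(z^+)=t$. The map is bijective because $\langle g_j,s_j\rangle\neq0$. By (2.2),
$$\langle z^+,B_{j+1}z^+\rangle+\langle g_j,z\rangle^2/\gamma_j=\langle z,B_jz\rangle+t^2,$$
so it is an isometry.

Exact search gives $\langle g_{j+1},z^+\rangle=\langle g_{j+1},z\rangle$. Under the isometry, the forms of $A_j\oplus I_1$ and $A_{j+1}$ are therefore
$$X+|z|^2+w(z^+)^2\qquad\text{and}\qquad X+|z^+|^2+w(z)^2, \tag{3.5}$$
with a common part $X\ge0$. Each is at most a constant times the other, since $w(z)^2\le C|z|^2$ and $|s_j|^2\le C\sigma_j$.

Let $w_0(z)=\langle Qs_j,z\rangle/|s_j|$. The form $|z|^2-w_0(z)^2$ is constant along $s_j$. The difference of the forms (3.5) is consequently
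$$(w_0^2-w^2)(z^+)-(w_0^2-w^2)(z),$$
which has rank at most four. For large $j$, Property 3.1 and (H) give $|\langle y_j-Qs_j,z\rangle|\le Cf_j^{\theta/2}|s_j||z|$. Hence $|w(z)-w_0(z)|\le Cf_j^{\theta/2}|z|$. After enlarging the constant to cover the early steps, the two forms agree within a factor $e^{\omega_j/4}$ for every $j$.

Identify $A=A_j\oplus I_{k-j}$ and $A'=A_{j+1}\oplus I_{k-j-1}$ as operators on one space. We have shown that
$$A'=A^{1/2}(I+Y)A^{1/2},\qquad \operatorname{rank}Y\le4,\qquad e^{-\omega_j/4}I\le I+Y\le e^{\omega_j/4}I.$$
Split $Y=Y_+-Y_-$ into positive and negative parts. The operator $A''=A^{1/2}(I+Y_+)A^{1/2}$ dominates both $A$ and $A'$.

Horn's inequality [19] bounds the product of the first $n$ singular values of a product by the corresponding products for its factors. Since $I+Y=(I+Y_+)(I-Y_-)$, it gives
$$\sum_l\log\frac{\mu_l(A'')}{\mu_l(A)}\le\log\det(I+Y_+),\qquad \sum_l\log\frac{\mu_l(A'')}{\mu_l(A')}\le-\log\det(I-Y_-).$$
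All terms are nonnegative, and the right sides total at most $\omega_j$. The triangle inequality and summation over $j$ finish the proof. ∎

**Property 3.3.** Assume (A). Let $P$ be a polynomial of degree at most $k/3$ with $P(0)=1$. If $|P(\lambda)|\le1$ and $\lambda P(\lambda)^2\le\epsilon$ on the spectrum of $A_k$, then $V_k\ge c/\epsilon$.

*Proof.* Write $A=A_k$. Let $\rho_0,\dots,\rho_k$ represent the functionals $r_0,\dots,r_k$ in the inner product $\mathcal B_k$. These vectors are orthogonal, with $\|\rho_j\|^2=\gamma_j$. For $j<k$,
$$A\rho_j=\gamma_j\left(\frac{\rho_j-\rho_{j+1}}{\sigma_j}+\frac{\rho_j-\rho_{j-1}}{\sigma_{j-1}}\right), \tag{3.6}$$
where the last fraction is absent for $j=0$. This is the recurrence for the gradients of linear CG.

The coefficients in (3.6) sum to zero. Hence $P(A)^3\rho_0=\sum_{j\le k}b_j\rho_j$ with $\sum b_j=1$, and
$$\|P(A)^3\rho_0\|^2\ge\Big(\sum_{j\le k}1/\gamma_j\Big)^{-1}\ge f_k/V_k. \tag{3.7}$$

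Put $F_j=\sigma_j+\dots+\sigma_{k-1}\le Cf_j$. Since $r_k^2\le Cf_k|z|^2$, Cauchy–Schwarz gives $r_j^2\le Cf_j\mathcal A_k$. Thus $\rho_j=A^{1/2}\tilde\rho_j$ with $\|\tilde\rho_j\|\le C\sqrt{f_j}$. Summing (3.6) with weights $F_j/\gamma_j$ gives
$$\rho_0=A^{3/2}\sum_{j<k}\frac{F_j}{\gamma_j}\tilde\rho_j+A^{1/2}\tilde\rho_k .$$
Therefore $\|P(A)^3\rho_0\|\le C\sqrt{f_k}\,(\epsilon^{3/2}V_k+\epsilon^{1/2})$. Comparison with (3.7) gives $1\le C[(\epsilon V_k)^{3/2}+(\epsilon V_k)^{1/2}]$. ∎

**Theorem 1.** Assume (A) and (H). Let $2\le\eta_1\le\eta_2\le\cdots$ satisfy, for some constants $C_0$ and $a$,
$$\lambda_m/m^2\le C_0/\eta_m,\qquad \eta_{2m}\le\eta_m^{\,a}\qquad(m\ge1).$$
From any $u_0$, the DFP and BFGS iterates with exact searches converge in norm to $u^*$. There is an integer $N$, independent of $k$, such that:

(i) $f_k=O(1/\eta_{\lceil k/N\rceil})$.

(ii) If also $\lambda_m=O(m^{-2})$, and $e_0$ is in the range of $Q^{\nu/2}$ with $0<\nu<1$, then
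$$f_k=O\big(\eta_{\lceil k/N\rceil}^{-1-\nu}\big),\qquad \|e_k\|^2=O\big(\eta_{\lceil k/N\rceil}^{-\nu}\big).$$

*Proof.* See Appendix A. Property 3.2 locates the spectrum of $A_k$ well enough to construct the polynomial required by Property 3.3.

**Remark 3.1.** If $\lambda_m=O(m^{-2q})$ with $q\ge1$, the rate is $O(k^{-(2q+2)(1+\nu)})$, where $\nu=0$ imposes no condition on $e_0$. The lower bound of Ref. 8, Theorem 4.12, shows that this exponent cannot be raised even for quadratics. That bound applies to every method whose iterates lie in $u_0$ plus the span of the previous gradients.

**Remark 3.2.** If $\lambda_m=O(e^{-m^r})$ with $r>0$, then $f_k=O(e^{-ck^r})$. Faster decay of the spectrum thus gives a better bound, as Ref. 3 suggests, and for $r>1$ the convergence is R-superlinear.

We now apply the theorem to a control problem that need not be convex:
$$\text{minimize } J(u)=\varphi(x(T)),\qquad \dot x=X(x)+uY(x),\qquad x(0)\text{ given}. \tag{3.8}$$
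Here $x\in\mathbb R^n$, the data are smooth, and $u\in L^2(0,T)$ is scalar and unconstrained. Smooth running costs affine in $u$ can be included in the state.

Define $Y_1=Y$ and $Y_{i+1}=[Y_i,X]$. A problem of intrinsic order $q$ has $[Y_1,Y_j]\equiv0$ for $j<2q$. By the Jacobi identity, $Y_1,\dots,Y_q$ then commute. For $q=1$, commutation is no restriction.

For $v\in L^2$, put $v_0=v$ and $v_i(t)=\int_0^tv_{i-1}$, and define
$$\Gamma(v)=\int_0^Tv_q^2\,dt+\sum_{i=1}^qv_i(T)^2 .$$

**Theorem 2.** Suppose that $Y_1,\dots,Y_q$ commute, that $u^*\in L^2$ has a trajectory on $[0,T]$, and that
$$J'(u^*)=0,\qquad \langle v,J''(u^*)v\rangle\ge c\,\Gamma(v)\quad\text{for all }v. \tag{3.9}$$
Let each line search stop at the first stationary point along the search ray. If $\|u_0-u^*\|$ is sufficiently small, the DFP and BFGS iterates converge to $u^*$ in $L^2$, and
$$J(u_k)-J(u^*)=O(k^{-2q-2}).$$
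If also $u_0-u^*$ is in the range of $J''(u^*)^{\nu/2}$ with $0<\nu<1$, the cost error is $O(k^{-(2q+2)(1+\nu)})$, and $\|u_k-u^*\|=O(k^{-(q+1)\nu})$.

For $q=1$, (3.9) is the usual second-order sufficient condition in Goh's variables [20, 21].

*Proof.* Normalize $J(u^*)=0$ and let $u=u^*+v$. We apply Goh's transformation $q$ times, using the local flows $\Phi^i$ of the $Y_i$. Suppose that
$$\dot\xi=X(\xi)+u^*Y(\xi)+v_{i-1}Y_i(\xi),$$
as is true for $i=1$ and $\xi=x$. Substitute $\xi=\Phi^i_{v_i}(z)$. Since this flow preserves $Y$,
$$\dot z=\big((\Phi^i_{v_i})^*X\big)(z)+u^*Y(z),$$
where the star on $\Phi$ denotes pullback. For $i<q$, commutation gives $(\Phi^i_t)^*X=X+tY_{i+1}$, so the substitution can be repeated. The last equation involves $v$ only through $v_q$. Consequently
$$J(u^*+v)=F(v_q;\,v_1(T),\dots,v_q(T)),$$
where $F$ is smooth near zero in $C[0,T]\times\mathbb R^q$.

By the variational equations and Gronwall's inequality, each derivative of $z(T)$ with respect to $v_q$ is bounded by a sum of products of $L^1$ norms of products of the increments, each increment occurring once in each term. Uniformly near zero, therefore,
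$$|F''[h_1,h_2]|\le C\|h_1\|_2\|h_2\|_2,\qquad |F'''[h_1,h_2,h_3]|\le C\|h_1\|_2\|h_2\|_2\|h_3\|_\infty ,$$
where the norms include the $\mathbb R^q$ components.

The first estimate and (3.9) give $|v|^2\asymp\Gamma(v)$. The singular values of $q$-fold integration are $O(m^{-q})$, so $\lambda_m=O(m^{-2q})$. Also
$$\|v_q\|_\infty^2\le2\|v_q\|_2\|v_{q-1}\|_2\le C|v|\,\|v\| .$$
The second estimate thus gives (H) with $\theta=1/2$. On a small open ball $\Omega$ about $u^*$ we then have $Q/2\le J''\le2Q$.

To obtain (A), we use an extension theorem [22]. Suppose values $G(u)$ and vectors $p(u)$ are given on a subset of a Hilbert space, and satisfy
$$G(u')-G(u)-\langle p(u),u'-u\rangle\ge\|p(u')-p(u)\|^2/(2M).$$
Then they are the values and gradients of a convex function on the whole space with $M$-Lipschitz gradient.

Apply this in the completion of $L^2$ under $|\cdot|$, to $G=J-|u-u^*|^2/8$ on $\Omega$. In that space the gradient of $G$ on $\Omega$ is 2-Lipschitz, and the left side above is at least $|u'-u|^2/8$. Thus $M=16$ suffices. Adding back the quadratic term gives a function $\tilde J$ that satisfies (A) and equals $J$ on $\Omega$.

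By Property 3.1, the run on $\tilde J$ stays in $\Omega$ if $\|e_0\|$ is small. Since $\Omega$ is convex, this is also the run on $J$. Theorem 1 applies with $\eta_m=2m^{2q+2}$. ∎

## 4. Comparison of Quasi-Newton, Conjugate Gradient and Gradient Methods

Fix a smooth convex function $\chi$ with bounded second derivative, such that $\chi=0$ on $(-\infty,1/4]$ and $\chi'(1/2)>0$.

**Example.** For $h>0$, minimize
$$J(u)=\frac12\int_0^1x_1^2\,dt+h\,\chi(x_2(1)),\qquad \dot x_1=u,\quad\dot x_2=x_1,\quad x(0)=0, \tag{4.1}$$
starting from $u_0\equiv1$. The solution $u^*=0$ is a singular arc of order one.

**Theorem 3.** For all sufficiently small $h>0$ and every $\varepsilon>0$, the methods with exact searches satisfy the following bounds on (4.1).

| Method | Cost error for $k\ge1$ |
|---|---|
| DFP and BFGS | $f_k\le Ck^{-6+\varepsilon}$ |
| Fletcher–Reeves and Polak–Ribière, without restarts | $f_k\ge ck^{-3-\varepsilon}$ |
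| Gradient | $f_k\ge ck^{-3/2}$ |

*Proof.* Here $|u|^2=\int_0^1x_1^2\,dt$. The eigenfunctions and eigenvalues of $Q$ are
$$\sqrt2\cos\big((j-\tfrac12)\pi t\big),\qquad\lambda_j=\big((j-\tfrac12)\pi\big)^{-2}.$$
Write $v^{(j)}$ for the coordinates of $v$ in this basis. We have $x_2(1)=\langle\ell,u\rangle$ with $\ell(t)=1-t$, and
$$|\langle\ell,u\rangle|\le|u|,\qquad \ell^{(j)}=\sqrt2\,\lambda_j,\qquad u_0^{(j)}=\pm\sqrt{2\lambda_j}.$$
Thus (A) and (H) hold, and $u_0$ is in the range of $Q^{\nu/2}$ for every $\nu<1/2$. Theorem 1 gives the first row.

All the methods take the same first step. For $h=0$, direct calculation gives $f_1=1/510$. Hence $f_1<1/32$ for small $h$, and $|x_2(1)|<1/4$ on the corresponding level set. All later steps therefore see only the quadratic $|u|^2/2$. Since $g_0=Qu_0+h\chi'(1/2)\ell$, for large $j$ we have
$$|g_0^{(j)}|\asymp j^{-2},\qquad |u_1^{(j)}|\asymp j^{-1}. \tag{4.2}$$

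For the gradient method we use a monotonicity going back to Akaike [23]. For $k\ge1$ let $n_k=g_k/\|g_k\|$. Then $n_k\perp n_{k+1}$ and $Qn_k=n_k/\alpha_k-t_kn_{k+1}$, with $t_k>0$. Symmetry of $Q$ gives
$$t_k=t_{k+1}\langle n_k,n_{k+2}\rangle\le t_{k+1}.$$
Since $t_k^2\le\|Qn_k\|^2\le\|Q\|/\alpha_k$, the steps have an upper bound $\bar\alpha$. Coordinates with $\lambda_j\le1/(2k\bar\alpha)$ retain at least half their size through step $k$. By (4.2),
$$f_k\ge c\sum_{j\ge C\sqrt k}j^{-4}\ge ck^{-3/2}.$$

The CG bound is proved in Appendix B. ∎

**Remark 4.1.** For $h=0$, CG coincides with DFP and has error $O(k^{-6+\varepsilon})$. For small $h>0$, the cost is unchanged near the solution, yet the exponent for CG is at most 3. The second variation therefore does not determine the terminal rate of CG.

## 5. Concluding Remarks

For the class covered by Theorem 1, DFP and BFGS retain the benefit that linear CG obtains from a decaying spectrum. They require no restarts, no regularization, and no knowledge of the order of the singular arc. Theorem 3 shows that the equivalence of DFP and CG on quadratics can conceal a polynomial difference between their rates.

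The results assume exact line searches and exact arithmetic. The control theorem is local. It does not cover the control bounds and junctions present in Ref. 2, terminal constraints, or several noncommuting controls.

## Appendix A. Proof of Theorem 1

Norm convergence was proved in Property 3.1.

**Part (i).** Since $f_k\le C/V_k$, it suffices to prove
$$V_k\ge c_0\,\eta_{\lceil k/N\rceil}\qquad(k\ge1). \tag{A.1}$$
We use induction on $k$. The constant $c_0$ is chosen small, independently of $N$, and then $N$ is chosen large. For $k\le N$, (A.1) follows from $V_k\ge ck^2$.

Let $k>N$, and put
$$m=\lceil k/N\rceil,\qquad i=\lceil k/8\rceil,\qquad \delta=V_i^{-\theta/4},\qquad \Lambda=eC_0m^2/\eta_m,$$
$$Z=\sum_{j<k}\omega_j+\delta^{-1}\sum_{j=i}^{k-1}\omega_j .$$
By Property 3.1, $\omega_j\le C\delta^2$ for $j\ge i$. Thus $\delta\to0$ and $Z/k\to0$ as $k\to\infty$, independently of $N$. Since $m\le2k/N$, both $\delta$ and $(m+Z)/k$ are uniformly small for $k>N$ when $N$ is large.

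If $\Lambda\ge1/2$, then $\eta_m\le Ck^2\le CV_k$, and (A.1) holds. Assume that $\Lambda<1/2$.

*Location of the spectrum.* Pair the eigenvalues of $A_k$ with those of $Q\oplus I_k$, as in Property 3.2. Since $\lambda_m\le\Lambda/e$, an eigenvalue of $A_k$ above $\Lambda$ is paired with one of the following:

- one of the $k$ added ones;
- one of $\lambda_1,\dots,\lambda_{m-1}$;
- a number smaller than itself by a factor of at least $e$.

The last case occurs at most $Z$ times. So at most $k+m+Z$ eigenvalues exceed $\Lambda$.

Pairing instead with $A_i\oplus I_{k-i}$ shows that at least $k-i-Z$ eigenvalues lie in $[e^{-\delta},e^\delta]\subset(1/2,2)$. Let $\mathcal O$ consist of the eigenvalues above $\Lambda$ outside this interval, counted with multiplicity. Then
$$\#\mathcal O\le i+m+2Z,\qquad \sum_{\mu\in\mathcal O}\log^+(1/\mu)\le Z+(m+Z)\log(1/\Lambda). \tag{A.2}$$
In the second bound, the term $Z$ accounts for the eigenvalues paired with added ones in the first pairing.

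*The polynomial.* We combine a Chebyshev factor with factors that remove the exceptional eigenvalues, as in the linear theory [7, 24]. With $x=\sqrt{\lambda/\Lambda}$, define
$$P(\lambda)=\frac{(-1)^mT_{2m+1}(x)}{(2m+1)x}\,(1-\lambda)^{\lfloor k/10\rfloor}\prod_{\mu\in\mathcal O}\Big(1-\frac\lambda\mu\Big).$$
Then $P(0)=1$. By (A.2), its degree is at most $k/3$ for large $N$. We claim that on the spectrum of $A_k$,
$$|P(\lambda)|\le1,\qquad \lambda P(\lambda)^2\le\Lambda/(2m+1)^2. \tag{A.3}$$

On $\mathcal O$ the polynomial vanishes. On $[0,\Lambda]$, (A.3) follows from $|T_{2m+1}(x)|\le\min(1,(2m+1)x)$. On $[e^{-\delta},e^\delta]$ we have $x>1$ and
$$|T_{2m+1}(x)|\le(8/\Lambda)^{m+1},\qquad|1-\lambda|\le2\delta,\qquad|1-\lambda/\mu|\le2\max(1,1/\mu).$$
On this interval, (A.2) therefore gives
$$\log|(2m+1)xP(\lambda)|\le C(m+Z)\log(8/\Lambda)+k-\lfloor k/10\rfloor\log\frac1{2\delta}. \tag{A.4}$$

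Now $m\le8\lceil i/N\rceil$. The doubling assumption and the induction hypothesis give $\eta_m\le(V_i/c_0)^{a^3}$. Hence $\log(8/\Lambda)\le C\log(1/\delta)$, with $C$ independent of $N$. The right side of (A.4) is negative when $N$ is large, which proves (A.3).

Property 3.3 now gives $V_k\ge c\,m^2/\Lambda\ge c_0\eta_m$. This completes the induction.

**Part (ii).** Put
$$\beta=\frac{\nu}{1+\nu}<\frac12,\qquad W_k=f_kV_k,\qquad \Theta_k=\sum_{j\ge k}f_j^2/\gamma_j .$$
Part (i), with $\eta_m=2m^4$, gives $f_j=O(j^{-4})$. Hence $\sum_j(j+1)f_j^{1-\beta}<\infty$, and
$$\sum_{j\ge k}(j+1)f_j+\sum_{j<k}\sqrt{f_jf_k}\le Cf_k^\beta. \tag{A.5}$$
The range condition, interpolation and Young's inequality give
$$2\langle e_0,e_k\rangle\le C|e_k|^\nu\|e_k\|^{1-\nu}\le\tfrac12\|e_k\|^2+Cf_k^\beta .$$
Summing (3.2) from $k$ onward gives $\Theta_k\le E_k(u^*)+C\sum_{j\ge k}f_j$. With (3.4) and (A.5), this yields
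$$\Theta_k+\tfrac12\|e_k\|^2\le Cf_k^\beta+C\sum_{j<k}\frac{f_j}{\gamma_j}\langle g_j,e_k\rangle^-. \tag{A.6}$$

Fix a small $\tau>0$, and call $k$ *good* if $k\gamma_k\le\tau^2f_k$. For $j<k$, summing (3.2) from $j$ with $v=u_j$ gives $E_k(u_j)\le Ckf_j$. At a good index, therefore,
$$\langle g_k,e_j\rangle\ge\langle g_k,u_j-u_k\rangle\ge-\sqrt{\gamma_kE_k(u_j)}\ge-C\tau\sqrt{f_jf_k}.$$
By (H), and by (2.1) for the finitely many early indices,
$$|\langle g_j,e_k\rangle-\langle g_k,e_j\rangle|\le Cf_j^{\theta/2}\sqrt{f_jf_k}.$$
Only finitely many $j$ have $f_j^{\theta/2}>\tau$. Thus (A.6) gives
$$\Theta_k\le C_\tau f_k^\beta+C\tau W_k\qquad(k\text{ good}), \tag{A.7}$$
where the second constant is independent of $\tau$.

For $t>0$, let $M_t=\sup_k\Theta_k/(f_k+t)^\beta$, which is finite. Group the terms of (3.3) according to $2^lf_k\le f_j<2^{l+1}f_k$. Since $\beta<1/2$,
$$W_k\le\sum_{l\ge0}2^{-l/2}M_t(2^{l+1}f_k+t)^\beta\le CM_t(f_k+t)^\beta. \tag{A.8}$$

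An index $j$ that is not good has $f_j^2/\gamma_j\le\tau^{-2}jf_j$. For arbitrary $k$, use this and (A.5) up to the next good index. At that index, if it exists, use (A.7) and (A.8). The result is
$$M_t\le C_\tau+C\tau M_t .$$
For small $\tau$, this bounds $M_t$ independently of $t$. Letting $t\to0$ in (A.8) gives $f_kV_k\le Cf_k^\beta$, that is, $f_k\le CV_k^{-1-\nu}$.

Finally, the sum in (A.6) is at most $CW_k$. Hence $\|e_k\|^2\le Cf_k^\beta\le CV_k^{-\nu}$. Both assertions now follow from (A.1). ∎

## Appendix B. Proof of the CG Bound in Theorem 3

The proof finds a conserved quantity which keeps the CG polynomial of moderate size on a short interval beside every small eigenvalue. Such a polynomial cannot remove the coordinates with eigenvalues far below $k^{-2}$.

**Step 1. Reduction.** On the quadratic $f=|e|^2/2$, put $g=Qe$ and $\gamma=\|g\|^2$. Let $p$ be the previous direction divided by the previous value of $\gamma$. A Fletcher–Reeves step from a state with $\langle g,p\rangle=0$ consists of the two substitutions
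$$p\leftarrow p-g/\gamma;\qquad e\leftarrow e+\sigma p,\quad\sigma=1/\langle p,Qp\rangle. \tag{B.1}$$
Between them $\langle g,p\rangle=-1$. The second lowers $f$ by $\sigma/2$, so the sum of all the $\sigma$ is finite.

On (4.1), Fletcher–Reeves follows (B.1) from $e=u_1$, $p=-g_0/\|g_0\|^2$.

For Polak–Ribière, exact search gives $\langle d_k,y_{k-1}\rangle=0$. Thus $\langle d_k,Qd_{k-1}\rangle=0$ for $k\ge2$. Then $g_{k+1}$ is orthogonal to $d_{k-1}$ and $d_k$, and hence to $g_k$. So this method follows (B.1) from $e=u_2$, $p=\beta_2d_1/\|g_2\|^2$. Here $d_1=-g_1-\beta_1g_0$ with $\beta_1>0$. Also $\beta_2\ne0$ for small $h$, by continuity from $h=0$.

In both cases (4.2) shows that the starting state satisfies, for large $j$,
$$|e^{(j)}|\asymp j^{-1},\qquad|p^{(j)}|\asymp j^{-2}. \tag{B.2}$$
Renumber the iterations from this state.

Both substitutions preserve $2f\|p\|^2+\langle e,p\rangle$. Hence $\langle e,p\rangle\le C$ before and after each substitution. A step therefore increases $\|e\|^2$ by at most $C\sigma$, so $\|e\|$ remains bounded.

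Fix a large $n$. Let $k$ be the smaller of $n$ and the first index at which $f<n^{-4}$. For $i<k$,
$$\gamma_i\ge4f_i^2/\|e_i\|^2\ge cn^{-8}.$$
Each step adds $1/\gamma_i$ to $\|p\|^2$, so $\|p\|^2\le Cn^9$ after $k$ steps. It suffices to show that $f_k\ge cn^{-3-\varepsilon}$ for $0<\varepsilon<1$, since this also forces $k=n$ for large $n$.

**Step 2. A conserved form.** The $j$th coordinates of $(e,p)$ obey the scalar recursion
$$\zeta\leftarrow\zeta-\lambda\xi/\gamma;\qquad\xi\leftarrow\xi+\sigma\zeta \tag{B.3}$$
with $\lambda=\lambda_j$. For general $\lambda$, after $i$ steps we have $\xi=P_i(\lambda)\xi_0+S_i(\lambda)\zeta_0$, where $P_i$ and $S_i$ are polynomials and $P_i(0)=1$. Write $P=P_k$ and $S=S_k$.

The polynomials $P_i(-r)$ and $S_i(-r)$ have nonnegative coefficients in $r$. Since (B.3) has determinant one, $P_iS_{i+1}-S_iP_{i+1}=\sigma_i$. Thus $S/P=\sum_{i<k}\sigma_i/(P_iP_{i+1})$, and
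$$|P(\lambda)|\le P(-r),\qquad|S(\lambda)|\le S(-r)\le CP(-r)\qquad(|\lambda|\le r). \tag{B.4}$$
If $P(\lambda)=0$, summation by parts in (B.3) gives
$$\lambda\sum_{i<k}|P_i|^2/\gamma_i=\sum_{i<k}|P_{i+1}-P_i|^2/\sigma_i .$$
So all zeros of $P$ are real and positive.

For $\lambda$ outside the spectrum of $Q$, put $G=(Q-\lambda I)^{-1}$ and define
$$a_0=\lambda\langle Qp,Gp\rangle,\qquad a_1=1-2\lambda\langle g,Gp\rangle,\qquad a_2=\langle g,Gg\rangle .$$
Use $QG=I+\lambda G$ and the stated values of $\langle g,p\rangle$. The two substitutions in (B.1) change $(a_0,a_1,a_2)$, respectively, to
$$\Big(a_0+\frac{\lambda a_1}\gamma+\frac{\lambda^2a_2}{\gamma^2},\ a_1+\frac{2\lambda a_2}\gamma,\ a_2\Big),\qquad\big(a_0,\ a_1-2\sigma a_0,\ a_2-\sigma a_1+\sigma^2a_0\big).$$
It follows that (B.1) and (B.3) together preserve
$$a_0\xi^2+a_1\xi\zeta+a_2\zeta^2\qquad\text{and}\qquad D(\lambda)=a_1^2-4a_0a_2. \tag{B.5}$$
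Invariants built from resolvents in this way are familiar in discrete integrable systems [25]. For ordinary linear CG the initial $p$ is zero, and $D\equiv1$.

**Step 3. Intervals on which the form is definite.** Evaluate $D$ at the starting state. At $\lambda_j$ the double poles cancel, and
$$\lim_{\lambda\to\lambda_j}(\lambda_j-\lambda)D(\lambda)=-4\lambda_j^2\big[a_1^\circ\xi\zeta+a_0^\circ\xi^2+a_2^\circ\zeta^2+\lambda_j\xi^2\zeta^2\big].$$
Here $(\xi,\zeta)=(e^{(j)},p^{(j)})$, and the circles denote values at $\lambda_j$ with the $j$th spectral term omitted.

We have $\lambda_i/|\lambda_i-\lambda_j|\le Ci$ for $i\ne j$. By (B.2), therefore,
$$a_1^\circ=1+O(j^{-2}),\qquad a_0^\circ=O(j^{-2}),\qquad a_2^\circ=O(1).$$
The bracket equals $\xi\zeta+O(j^{-4})$, so the limit has modulus $\asymp j^{-7}$.

The function $(\lambda_j-\lambda)D(\lambda)$ is analytic in a disc of radius $cj^{-3}$ about $\lambda_j$. It is $O(j^3)$ on the boundary, where $\|G\|\le Cj^3$. By Cauchy's estimate it varies by only $O(j^{-8})$ for $|\lambda-\lambda_j|\le2j^{-14}$. Thus, for large $j$, we have $D\le-1$ on one of the two intervals
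$$j^{-14}\le\pm(\lambda-\lambda_j)\le2j^{-14}.$$
Call this interval $I_j$.

On $I_j$ the form (B.5) is definite, with determinant at least $1/4$. By Step 1, its initial and final coefficients are $O(n^9j^{14})$. Its smallest eigenvalue in modulus is therefore at least $cn^{-9}j^{-14}$. Conservation of the form, starting from $(\xi_0,\zeta_0)=(1,0)$, gives
$$|P(\lambda)|\le(nj)^C\qquad(\lambda\in I_j). \tag{B.6}$$

**Step 4. Growth near zero.** Let
$$L(r)=\log P(-r)=\sum_t\log(1+r/t),$$
where $t$ runs over the zeros of $P$. By (B.3) and Step 1, $L(1)\le Cn\log n$. We show that, for each $0<\tau<1/2$,
$$L(r)\le Cr^\tau n\log n+C\log(n/r)\qquad(0<r\le1). \tag{B.7}$$

Let $d\mu=dx/(\pi\sqrt x\,(1+x))$ on $(0,\infty)$. Poisson's formula in the variable $\sqrt x$ gives
$$\int_0^\infty\log|1-x/t|\,d\mu=\log(1+1/t).$$
Consequently there is an absolute constant $C_1$ such that, for $R\ge2$ and $t>0$,
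$$\int_{1/R}^R\log|1-x/t|\,d\mu\ge\log(1+1/t)-C_1R^{-1/2}\log(1+R/t). \tag{B.8}$$
For $t\le2R$, this follows by bounding the integrand on the omitted tails by $\log(1+R/t)+\log^+(x/R)$. For $t\ge2R$, the left side is at least $-C\sqrt R/t$, which suffices.

Fix $R$. For small $r$, the points $\lambda_j/r$ in $[1/R,R]$ have spacing $\asymp\sqrt r$. Partition $[1/R,R]$ into cells of comparable length, each containing one such point. Spread the $\mu$-mass of each cell uniformly over the corresponding $I_j/r$, and call the resulting measure $\mu_r$.

The measure $\mu_r$ has the same mass as $\mu|_{[1/R,R]}$ and converges weakly to it as $r\to0$. An interval of length $b$ has $\mu_r$-mass at most $C(b+\sqrt r)$, and the density of $\mu_r$ is at most $r^{-C}$. For small $b$, these bounds give
$$\sup_t\int_{|x-t|<b}\big|\log|x-t|\big|\,d\mu_r\le C\Big(b\log\frac1b+\sqrt r\log\frac1r\Big).$$
The logarithmic potentials therefore converge uniformly on bounded sets. Since the masses are equal, the change in the integral (B.8) on passing to $\mu_r$ tends to zero uniformly for $0<t\le4R$. For $t\ge4R$, that change multiplied by $t$ tends to zero uniformly, because the functions $t\log(1-x/t)$ are equicontinuous on $[0,2R]$. Hence (B.8) holds for $\mu_r$, with $C_1+1$ in place of $C_1$, once $r\le r_0(R)\le1/R$.

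Sum this inequality over the zeros of $x\mapsto P(rx)$, and apply (B.6). We obtain
$$L(r)\le(C_1+1)R^{-1/2}L(Rr)+C\log(n/r)\qquad(r\le r_0).$$
Choose $R$ with $(C_1+1)R^{-1/2}\le R^{-\tau}$. Iteration gives (B.7).

**Step 5. Surviving coordinates.** By (B.7), $0\le L(n^{-1/\tau})\le C\log n$. Fix $\delta>0$. The interval $[n^{-1/\tau-\delta},n^{-1/\tau}]$ contains $\asymp\log n$ successive scales with ratio four. For some $r$ in it, therefore,
$$L(4r)-L(r)\le C .$$

By (B.4), the function $z\mapsto P(rz)/P(-r)$ is bounded on $|z|\le4$, independently of $n$. It equals one at $z=-1$. Such functions form a normal family, and no limit of them vanishes identically. Hence
$$|P(\lambda)|\ge cP(-r)$$
on a subinterval of $[r/2,r]$ of length $cr$.

This subinterval contains at least $cr^{-1/2}$ eigenvalues. For each of them, (B.2) and (B.4) give
$$|e_k^{(j)}|\ge P(-r)\big(cj^{-1}-Cj^{-2}\big)\ge c\sqrt r .$$
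Thus
$$f_k=\tfrac12\sum_j\lambda_j\big(e_k^{(j)}\big)^2\ge cr^{3/2}\ge c\,n^{-\frac32(1/\tau+\delta)} .$$
Taking $\tau$ close to $1/2$ and $\delta$ small gives $f_k\ge cn^{-3-\varepsilon}$, as required. ∎
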